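# A pigeonhole proof of convergence for the stabilized Benders method

Claude

*Autonomous unpublished manuscript*

**Abstract** Zaourar and Malick stabilized Benders decomposition with a level constraint and a quadratic objective in the master problem. Their convergence theorem allows inexact oracles and covers two cases: the master variables range over a finite set, or over a compact subset of the domain of the value function and the generated subgradients are bounded. We give a short proof that treats both cases with one application of the pigeonhole principle. The proof also bounds the number of iterations for any positive tolerance. One point of the original statement needs a correction: with an inexact oracle, the true objective values of the stability centers need not converge, although all their cluster points satisfy the announced bounds.

**Keywords** Benders decomposition · level bundle method · inexact oracle · convergence analysis · pigeonhole principle

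## 1 Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) minimizes the value function of a subproblem by building a model of it from cuts. To damp the oscillations of the iterates, (Zaourar and Malick, 2014) adapted the level method of (Lemaréchal et al, 1995) to master problems with integer variables. Related level schemes for discrete or mixed-integer problems, with other update rules, are studied in (de Oliveira, 2016), (van Ackooij et al, 2016) and (Kronqvist et al, 2020).

The usual analysis of level methods relies on projections onto convex sets, and so does not apply to a discrete master problem. Zaourar and Malick instead distinguish four types of iterations and prove a lemma for each. Two of these lemmas use telescoping sums along subsequences, one uses a convergent subsequence of trial points, and one uses the finiteness of the feasible set. A case analysis then combines them. This is the only earlier proof of their theorem that we know, and it is our point of comparison.

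This paper replaces the four lemmas by one. We fix a target gap first, and cut the feasible set into $N$ small cells. Two trial points cannot fall into the same cell unless a bound is updated, and every update contracts the gap by a fixed factor. Hence the gap contracts every $N+1$ iterations until the target is reached. No series or subsequence is needed, null steps and feasibility cuts are handled together, and the iteration bound comes at no extra cost.

The ingredients are classical. That cuts keep trial points apart is the idea of (Kelley, 1960), and also of Lemma 6 of (Zaourar and Malick, 2014). It is turned into an iteration count for Kelley's method in (Lan, 2022, Proposition 1), where the construction is credited to Ruszczyński. Grouping iterations by contractions of the gap goes back to (Lemaréchal et al, 1995); see also (Lan, 2015). Our contribution is to combine these ideas into a single short argument for the whole theorem.

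Section 2 sets the framework and Section 3 recalls the algorithm. Section 4 states and proves the theorem, using no outside result. The Appendix contains two examples that the proof does not depend on.

## 2 Framework and oracle

Consider the problem of minimizing $f(x,y)$ subject to $G(x,y)\le 0$, $x\in X$ and $y\in Y\subseteq\mathbb R^q$. Eliminating $x$ gives
$$
v^*:=\inf_{y\in Y}v(y),\qquad v(y):=\inf\{f(x,y): x\in X,\ G(x,y)\le 0\}.
$$
We write $V$ for the set of points where $v<+\infty$. The function $v$ is accessed as follows.

**Assumption (Oracle)** An accuracy $\eta\ge0$ is fixed. At a point $y\in Y\cap V$, the oracle returns an *optimality cut* $(v_y,g_y)\in\mathbb R\times\mathbb R^q$ with
$$
v(y)-\eta\le v_y\le v(y),\qquad v_y+g_y^\top(z-y)\le v(z)\quad\text{for all }z\in Y. \tag{1}
$$
At a point $y\in Y\setminus V$, it returns a *feasibility cut* $(\alpha_y,s_y)\in\mathbb R\times\mathbb R^q$ with
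$$
s_y^\top z\le\alpha_y<s_y^\top y\quad\text{for all }z\in V. \tag{2}
$$

This is the oracle provided by the convexity assumptions of (Zaourar and Malick, 2014). We make no other use of those assumptions.

## 3 The stabilized algorithm

At iteration $k$, the method holds a stability center $\hat y_k\in Y\cap V$, a lower bound $v_k^{\rm low}$, and a bundle of cuts. Given parameters $\kappa,\lambda\in(0,1)$, it defines the upper bound, the gap, the expected decrease and the level by
$$
v_k^{\rm up}:=v_{\hat y_k},\qquad \Delta_k:=v_k^{\rm up}-v_k^{\rm low},\qquad \delta_k:=(1-\lambda)\Delta_k,\qquad v_k^{\rm lev}:=v_k^{\rm up}-\delta_k .
$$
Equivalently, $v_k^{\rm lev}=\lambda v_k^{\rm up}+(1-\lambda)v_k^{\rm low}$.

*Level-master problem.* The next trial point solves
$$
\begin{array}{lll}
\min\limits_{z\in Y}&\tfrac12\|z-\hat y_k\|^2\\
\text{s.t.}&v_y+g_y^\top(z-y)\le v_k^{\rm lev}&\text{for each optimality cut of the bundle,}\\
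&s_y^\top z\le\alpha_y&\text{for each feasibility cut of the bundle.}
\end{array} \tag{3}
$$
The set $Y$ will be compact, so (3) has a solution whenever it is feasible.

**Algorithm 1** Stabilized Benders method (Zaourar and Malick, 2014, Algorithm 2)

Choose $\varepsilon\ge0$, $\hat y_1=y_1\in Y\cap V$ and a real number $v_1^{\rm low}\le v^*$. Start the bundle with the cut at $y_1$. For $k=1,2,\dots$:

1. If $\Delta_k\le\varepsilon$, stop and return $\hat y_k$.
2. If (3) is infeasible, set $v_{k+1}^{\rm low}:=v_k^{\rm lev}$ (*infeasible master iteration*).
3. Otherwise, let $y_{k+1}$ solve (3), call the oracle at $y_{k+1}$, and add the cut to the bundle. If
$$
y_{k+1}\in V\quad\text{and}\quad v_{y_{k+1}}\le v_k^{\rm up}-\kappa\delta_k, \tag{4}
$$
set $\hat y_{k+1}:=y_{k+1}$ (*serious iteration*).
4. After an infeasible master iteration or a serious iteration, optimality cuts other than that of the center may be deleted (*bundle reduction*).

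The center and the lower bound are kept unless these steps change them.

*Updates.* We count only the iterations that get past Step 1. We call an iteration an *update* if it is serious or if its master problem is infeasible. Any other iteration adds one cut and changes nothing else.

## 4 Convergence analysis

### 4.1 Convergence result

The following is Theorem 1 of (Zaourar and Malick, 2014), with the correction explained in Remark 1. If the algorithm stops, we extend its sequences by repeating their last terms.

**Theorem 1 (Convergence)** *Suppose that the oracle satisfies (1) and (2), and that one of the following holds:*

- *(a) $Y$ is finite;*
- *(b) $Y$ is a compact subset of $V$, and there is $\Lambda>0$ such that $\|g_y\|\le\Lambda$ for all the cuts generated by Algorithm 1.*

*If $\varepsilon=0$, then*
$$
v^*-\eta\le\lim v_{\hat y_k}\le v^*\le\liminf v(\hat y_k)\le\limsup v(\hat y_k)\le v^*+\eta. \tag{5}
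$$
*If $\varepsilon>0$, then the algorithm stops after finitely many iterations, at a point $\hat y_k\in Y$ with $v(\hat y_k)\le v^*+\varepsilon+\eta$.*

The proof also gives an iteration bound, in terms of
$$
\rho:=\max\{1-\lambda,\ 1-\kappa(1-\lambda)\}\in(0,1).
$$

**Corollary 1 (Iteration bound)** *Under the assumptions of Theorem 1, if $0<\varepsilon<\Delta_1$, the number of iterations is at most*
$$
(N+1)\left\lceil\frac{\log(\Delta_1/\varepsilon)}{\log(1/\rho)}\right\rceil .
$$
*Here $N=|Y|$ in case (a). In case (b), if $Y$ lies in a cube of side $D>0$, one can take $N=\big\lceil \sqrt q\,\Lambda D/((1-\kappa)(1-\lambda)\varepsilon)\big\rceil^q$.*

*Remark 1* **(On the limit of $v(\hat y_k)$)** The original statement writes $\lim v(\hat y_k)$ in (5), while its proof deals with the lower limit. The limit can fail to exist in case (b) with $\eta>0$, as Example 1 in the Appendix shows. Whenever it exists, (5) is exactly the original assertion. It exists if $\eta=0$, by (5). It also exists in case (a) if $v_y$ depends only on $y$: each serious iteration then strictly decreases $v_{\hat y_k}$ within a finite set of values, so the center is eventually constant.

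### 4.2 Convergence proof

Fix a target $t>0$, and partition $Y$ into finitely many *cells*, say $N$. In case (a), the cells are the single points of $Y$. In case (b), they have diameter at most $(1-\kappa)(1-\lambda)t/\Lambda$, which is possible because $Y$ is bounded.

**Lemma 1 (Updates are frequent)** *If $\Delta_k>t$, then any $N+1$ consecutive iterations starting at iteration $k$ include an update.*

*Proof* Suppose that they include none. Then they all use the bounds and the level of iteration $k$, each adds a cut at a trial point, and none deletes a cut. Two of the $N+1$ trial points, say $y$ and a later one $z$, lie in the same cell. Moreover, $z$ satisfies the constraint that $y$ added to (3).

We have $y\in V$. Otherwise we would be in case (a), so $z=y$ would satisfy its own feasibility cut, contrary to (2). Next, $g_y^\top(y-z)\le(1-\kappa)(1-\lambda)t\le(1-\kappa)\delta_k$, because $z=y$ in case (a), and by the Cauchy–Schwarz inequality in case (b). The constraint satisfied by $z$ therefore gives
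$$
v_y\le v_k^{\rm lev}+g_y^\top(y-z)\le v_k^{\rm lev}+(1-\kappa)\delta_k=v_k^{\rm up}-\kappa\delta_k .
$$
By (4), the iteration that produced $y$ was serious, a contradiction. □

*Proof (of Theorem 1)* An infeasible master iteration gives $\Delta_{k+1}=(1-\lambda)\Delta_k$, and a serious one gives $\Delta_{k+1}\le\Delta_k-\kappa\delta_k$. So every update gives $\Delta_{k+1}\le\rho\Delta_k$, and the other iterations leave the gap unchanged. Since $\Delta_k>0$ until the algorithm stops, the gap never increases. By Lemma 1, it contracts by the factor $\rho$ every $N+1$ iterations as long as it exceeds $t$. Hence, for any integer $m\ge0$ with $\rho^m\Delta_1\le t$,
$$
\text{at most }(N+1)m\text{ iterations have }\Delta_k>t. \tag{6}
$$
If $\varepsilon>0$, the choice $t=\varepsilon$ shows that the algorithm stops. If $\varepsilon=0$, then $\lim\Delta_k\le0$, since $t>0$ is arbitrary.

It remains to check that the gap controls the error. We always have $v_k^{\rm low}\le v^*$. Indeed, by (1) and (2), any $z\in Y$ with $v(z)\le v_k^{\rm lev}$ is feasible in (3), so the lower bound is raised to $v_k^{\rm lev}$ only when $v_k^{\rm lev}\le v^*$. Using $\hat y_k\in Y$ and (1), we obtain
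$$
v^*-\eta\ \le\ v(\hat y_k)-\eta\ \le\ v_{\hat y_k}\ =\ v_k^{\rm low}+\Delta_k\ \le\ v^*+\Delta_k . \tag{7}
$$
For $\varepsilon>0$, this gives $v(\hat y_k)\le v^*+\varepsilon+\eta$ at termination. For $\varepsilon=0$, the sequence $v_{\hat y_k}$ is nonincreasing by (4), and letting $k\to\infty$ in (7) gives (5). □

*Proof (of Corollary 1)* Apply (6) with $t=\varepsilon$ and the smallest admissible $m$. In case (b), obtain the cells by dividing the cube into $n^q$ equal subcubes of diameter $\sqrt q\,D/n$, where $n=\lceil\sqrt q\,\Lambda D/((1-\kappa)(1-\lambda)\varepsilon)\rceil$. □

## 5 Conclusion and perspectives

The convergence of the stabilized Benders method, under assumption (a) or (b), comes down to one fact: above a given gap, the trial points cannot visit a cell twice without an update. The resulting iteration bound is nearly attained for some finite sets and parameter values (Example 2).

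The proof never uses the objective of (3), so it remains valid when the master problem returns any feasible point. For the same reason, it cannot explain the acceleration that the quadratic term brings in practice. Identifying classes of discrete problems where this term provably lowers the iteration count would be a natural next step.

## Appendix: two examples

**Example 1: The values $v(\hat y_k)$ may oscillate.** Let $Y=V=[0,1]$, with $v(y)=y$ on this interval. Take $\eta=2$, $\varepsilon=0$, $\lambda=1/2$, $v_1^{\rm low}=-1$ and any $\kappa\in(0,1)$. For $k\ge1$, set
$$
u_k:=-1+2^{-k},\qquad p_k:=\begin{cases}4^{-k}&k\text{ odd},\\ 1-4^{-k}&k\text{ even}.\end{cases}
$$
The points $p_k$ are distinct. At $p_k$, let the oracle return the value and the slope of the affine function $c_k$ defined by $c_k(p_k)=u_k$ and $c_k(p_{k+1})=u_{k+1}$. At the other points $y$, let it return $(y,1)$.

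Since $|p_{k+1}-p_k|\ge1/2$, the slope of $c_k$ is at most $2^{-k}$ in absolute value. Thus $c_k\le u_k+2^{-k}\le0\le v$ on $[0,1]$. We also have $v(p_k)-2\le u_k$. So (1) holds, and so does (b) with $\Lambda=1$.

Start at $p_1$, and keep only the cut of the center after each update. Suppose that $\hat y_k=p_k$ and $v_k^{\rm low}=-1$. The level is then $u_{k+1}$, and the point nearest to $p_k$ with $c_k\le u_{k+1}$ is $p_{k+1}$. Its oracle value equals the level, so the iteration is serious. By induction, $\hat y_k=p_k$ and $\Delta_k=2^{-k}$ for all $k$, and $v(\hat y_k)=p_k$ has the two cluster points $0$ and $1$. Rescaling $v$, the cuts and the lower bound gives such an example for every $\eta>0$.

**Example 2: The bound for finite sets is nearly attained.** Let $Y=\{0,1\}^q$, and let $v$ equal $0$ on $[0,1]^q$ and $+\infty$ elsewhere. Consider the exact oracle $v_y=0$, $g_y=2y-(1,\dots,1)$, for which $g_y^\top(z-y)=-\|z-y\|_1$ on $[0,1]^q$. Take $v_1^{\rm low}=-1$ and $0<\varepsilon<1$, and keep only the cut of the center after each update.

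No iteration is serious, and all levels lie in $(-1,0)$. The cut at $y$ therefore excludes $y$ and no other point of $Y$. Each update is thus an infeasible master iteration preceded by $|Y|-1$ other iterations, and the run has exactly
$$
|Y|\left\lceil\frac{\log(1/\varepsilon)}{\log(1/(1-\lambda))}\right\rceil
$$
iterations. If $\lambda\le\kappa(1-\lambda)$, then $\rho=1-\lambda$, and the bound of Corollary 1 exceeds this number only by the factor $1+1/|Y|$.
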